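\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\wmin}{w_{\min}}
\newcommand{\wbar}{\bar w}
\newcommand{\wlo}{w^{-}}
\newcommand{\whi}{w^{+}}
\newcommand{\vrep}{\widehat{v}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Gm}{\Gamma}
\newcommand{\zsl}{z^{\mathrm{sl}}}
\newcommand{\zpr}{z^{\mathrm{pr}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}

\title{Sliding Groups for the Fractional Knapsack Problem:\\ Localised Loss with Order-Optimal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
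\maketitle

\begin{abstract}
\noindent
Dantzig's rule for the fractional knapsack problem is discontinuous in the costs. Chakraborty's grouped allocation confines its loss to one group if the grouping is order-compatible, and it is stable under small changes of one cost if the groups are fixed and well separated. We obtain both properties without these hypotheses, by filling groups proportionally and averaging over the positions of the group boundaries. Let there be $n$ items with costs at least $\wmin>0$ and a budget $C$. The resulting deterministic rule agrees with Dantzig's on every item whose ratio is not within a factor $e^{\tau}$ of the critical ratio. It loses at most $(e^\tau-1)/4$ times the total value of the remaining items. Under an arbitrary change of all costs, it moves in $\ell_1$ by at most $(1+4/\tau)/\wmin$ times the Lorentz norm of the change with weights $h_j=\min\{1,C/(j\wmin)\}$. For $n\ge3$ and $\tau\le\frac14$, this is optimal up to an absolute constant among budget-clearing rules with the same localisation, in every symmetric norm $X$ on the costs simultaneously. If only a relative loss $\varepsilon\le\frac12$ is required and budget may be left unspent, we show that the best worst-case modulus is $\Theta\bigl(\|h\|_{X^*}/(\varepsilon\max\{\wmin,C/n\})\bigr)$ for every budget. Proportional filling also multiplies the earlier intra-group loss bound by a factor in $[\frac12,1)$ that tends to $\frac12$ for narrow cost ranges. This factor is asymptotically best possible among rules that fill a large group along a path fixed in advance.
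\end{abstract}

\section{Motivation: Discontinuity under Regrouping}\label{sec:motivation}
\noindent
An instance has items $[n]\coloneqq\{1,\dots,n\}$ with values $v_i>0$, costs $w_i>0$ and ceilings $u_i\in[0,1]$, and a budget $C>0$. All costs are at least a known number $\wmin\ge0$. Write $\rho_i\coloneqq v_i/w_i$ for the ratio of item $i$. For $S\subseteq[n]$, write $U_S\coloneqq\sum_{i\in S}u_i$ for its capacity and $F_S\coloneqq\sum_{i\in S}w_iu_i$ for its demand. The optimal value and the loss of a feasible allocation $z$ are
\[
V^\star\coloneqq\max\{v\cdot z:\ 0\le z\le u,\ w\cdot z\le C\},\qquad E(z)\coloneqq V^\star-v\cdot z .
\]
If $F_{[n]}<C$, then $z=u$ is optimal. Otherwise the \emph{critical ratio} $\nu^\star$ is the largest $\nu$ with $F_{\{i:\rho_i\ge\nu\}}\ge C$, and Dantzig's solution~\cite{dantzig} has the following standard description.

\begin{lemma}[Loss identity]\label{lem:identity}
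Let $F_{[n]}\ge C$. There is a feasible $z^\star$ that spends exactly $C$, with $z^\star_i=u_i$ when $\rho_i>\nu^\star$ and $z^\star_i=0$ when $\rho_i<\nu^\star$. Every such $z^\star$ is optimal, and every feasible $z$ satisfies
\begin{equation}\label{eq:identity}
E(z)=\sum_i|v_i-\nu^\star w_i|\,|z^\star_i-z_i|+\nu^\star(C-w\cdot z).
\end{equation}
\end{lemma}

\begin{proof}
The items with $\rho_i>\nu^\star$ demand less than $C$ and those with $\rho_i\ge\nu^\star$ demand at least $C$, so $z^\star$ exists. We have $v\cdot(z^\star-z)=\sum_i(v_i-\nu^\star w_i)(z^\star_i-z_i)+\nu^\star(C-w\cdot z)$, and each term on the right is non-negative.
\end{proof}

\noindent
The optimum can jump when two ratios cross. Chakraborty~\cite{source} therefore groups items whose attributes lie within $\delta$ of a representative, funds the groups in order of representative ratio, and water-fills the group $\Gm$ in which the budget runs out. Suppose the costs in $\Gm$ lie in $[\wlo,\whi]$ and its values lie within $\varepsilon_v$ of $\vrep$. If the grouping is \emph{order-compatible}, that is, no item has a larger ratio than an item of an earlier group, then the loss is at most
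\begin{equation}\label{eq:old}
U_\Gm\Bigl(\vrep\,\frac{\whi-\wlo}{\whi+\wlo}+\varepsilon_v\Bigr)
\end{equation}
\cite[Theorems~8 and~12]{source}. For groups of at most $K$ items, the allocation has modulus $K/\wmin$ under a small change of one cost, provided that the grouping is held fixed, the groups are separated by a margin, and the budget avoids the cumulative group demands~\cite[Theorem~14]{source}.

A fixed grouping ceases to describe the data once the costs have moved far enough. Recomputing it brings the jumps back.

\begin{proposition}[No continuous regrouping]\label{prop:regroup}
Let $v=u=(1,1)$ and $C=\wmin=1$, and let the attribute of an item be its cost. However a grouping of tolerance $\delta>0$ is chosen for each $w$, the grouped allocation of~\cite{source} is discontinuous in $w$.
\end{proposition}

\begin{proof}
Put $b=1+3\delta$ and move $w$ along the segment from $(1,b)$ to $(b,1)$. When the items share a group, $z_1=z_2$. When they do not, one of them receives the whole budget, so $|z_1-z_2|\ge1/b$. At the endpoints the items lie in different groups, and the cheaper one has the cheaper representative. Thus $z_1-z_2$ passes from $1$ to $-1$ and takes no value in $(0,1/b)$.
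\end{proof}

\noindent
We ask how stable a single rule can be over all cost vectors if its loss must be small on every instance. Section~\ref{sec:algorithm} defines the sliding allocation, together with a second rule for large budgets. Section~\ref{sec:guarantees} sharpens~\eqref{eq:old}, localises the loss of the sliding allocation with no hypothesis on the ratios, and proves global stability. It ends with the main result, Theorem~\ref{th:main}, which determines the best worst-case modulus, up to absolute constants, for every budget and every symmetric norm on the costs.

\section{The Sliding Allocation Algorithm}\label{sec:algorithm}
\noindent
Fix $n$, $C$ and $\wmin$. A \emph{rule} assigns a feasible allocation to every $(v,w,u)$. We write $z(w)$ when $v$ and $u$ are fixed.

\begin{definition}[Accuracy and localisation]\label{def:local}
A rule is \emph{$\varepsilon$-accurate} if $E(z)\le\varepsilon V^\star$ on every instance. For $\tau>0$ and $F_{[n]}\ge C$, the \emph{boundary band} is
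\[
\Gm_\tau\coloneqq\{i:\ e^{-\tau}\nu^\star\le\rho_i\le e^{\tau}\nu^\star\}.
\]
A rule is \emph{$\tau$-localised} if it returns $u$ when $F_{[n]}<C$, and otherwise spends exactly $C$ and agrees with $z^\star$ outside $\Gm_\tau$.
\end{definition}

\begin{definition}[Modulus]\label{def:modulus}
A norm $X$ on $\R^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Its dual is denoted by $X^*$. The \emph{$X$-modulus} of a rule is the supremum of $\|z(w)-z(w')\|_1/\|w-w'\|_X$ over all $v$, $u$ and admissible $w\ne w'$.
\end{definition}

\noindent
The choice $X=\ell_1$ corresponds to changing one cost at a time, and $X=\ell_\infty$ to an error of the same size in every cost. Our bounds are expressed through
\begin{equation}\label{eq:h}
\wbar\coloneqq\max\Bigl\{\wmin,\frac Cn\Bigr\},\qquad k\coloneqq\frac C{\wbar},\qquad h_j\coloneqq\min\Bigl\{1,\frac kj\Bigr\},\qquad\|a\|_h\coloneqq\sum_{j=1}^nh_ja^{\downarrow}_j ,
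\end{equation}
where $a^\downarrow$ lists the numbers $|a_i|$ in non-increasing order. For $\wmin>0$ we have $k=\min\{n,C/\wmin\}$ and $h_j=\min\{1,C/(j\wmin)\}$. Every feasible allocation has $\|z\|_1\le k$. The Lorentz norm $\|\cdot\|_h$ satisfies
\begin{equation}\label{eq:dual}
\|a\|_h\le\|h\|_{X^*}\|a\|_X\quad\text{for every symmetric norm }X.
\end{equation}

In the constructions below, items with $u_i=0$ receive $0$ and are discarded. We write $\clip(x)\coloneqq\min\{1,\max\{0,x\}\}$.

\begin{definition}[Proportional filling]\label{def:prop}
A group $G$ with share $c\in[0,F_G]$ is filled \emph{proportionally} by setting $z_i=u_ic/F_G$. For an ordered partition $\Gc=(G_1,G_2,\dots)$ of the items, put
\begin{equation}\label{eq:prop}
z^{\Gc}_i\coloneqq u_i\clip\Bigl(\frac{C-F_{G_1\cup\dots\cup G_{l-1}}}{F_{G_l}}\Bigr)\qquad(i\in G_l).
\end{equation}
This allocation spends $\min\{C,F_{[n]}\}$. Its \emph{boundary group} is the first group at which the cumulative demand reaches $C$.
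\end{definition}

\begin{definition}[Sliding allocation]\label{def:sliding}
Let $\wmin>0$ and $\tau>0$. First replace each $u_i$ by $\min\{u_i,h_1\}$. Give item $i$ the \emph{score} $s_i\coloneqq\ln\rho_i$. For $\theta\in[0,\tau)$, let $\Gc_\theta$ group the items by the integer $\lfloor(s_i-\theta)/\tau\rfloor$, in decreasing order of that integer. The \emph{sliding allocation} is
\begin{equation}\label{eq:sliding}
\zsl\coloneqq\frac1\tau\int_0^\tau z^{\Gc_\theta}\,d\theta .
\end{equation}
\end{definition}

\noindent
The first step has an effect only when $C<\wmin$, and an item whose ceiling is lowered still demands at least $C$. Hence the step changes neither the feasible set, nor $\nu^\star$, nor the ceiling of any item with $\rho_i>\nu^\star$. Our loss bounds increase with $u$, so in analysing $\zsl$ we may assume that $u_i\le h_1$ for all $i$.

When $C>n\wmin$, a rule that gives up localisation can be more stable. For that range we average over prices.

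\begin{definition}[Priced allocation]\label{def:priced}
Let $0<\alpha<1$ and $u\ne0$. Let $\xi$ be uniform on $[0,\sigma]$, where $\sigma\coloneqq\alpha C/n$. For a price $\nu\ge0$, put
\[
y_i(\nu)\coloneqq u_i\Pr\bigl[v_i>\nu(w_i+\xi)\bigr],\qquad g(\nu)\coloneqq\nu C+\sum_iu_i\,\Ex_\xi\bigl(v_i-\nu(w_i+\xi)\bigr)^+ .
\]
Let $\mu\coloneqq\min_{\nu\ge0}g(\nu)>0$ and $T\coloneqq\alpha\mu$, and let $\psi$ be the probability density on $[0,\infty)$ proportional to $e^{-g/T}$. The \emph{priced allocation} is $\zpr\coloneqq\int_0^\infty y(\nu)\psi(\nu)\,d\nu$.
\end{definition}

\subsection{Algorithm and complexity}
\noindent
The average~\eqref{eq:sliding} can be computed exactly. Let $F_{[n]}\ge C$ and $s^\star\coloneqq\ln\nu^\star$. By the definition of $\nu^\star$, the boundary group of $\Gc_\theta$ consists of the items in the grid cell $[t,t+\tau)$ that contains $s^\star$. In particular, it is a subset of $\Gm_\tau$. When $\theta$ is uniform, $t$ is uniform on $(s^\star-\tau,s^\star]$. The boundary group is filled to the fraction
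\[
\lambda(t)=\frac{C-F_{\{i:\,s_i\ge t+\tau\}}}{F_{\{i:\,t\le s_i<t+\tau\}}} .
\]
For $i\in\Gm_\tau$ this gives
\begin{equation}\label{eq:explicit}
\zsl_i=\frac{u_i}\tau\int_{s^\star-\tau}^{s_i}\lambda(t)\,dt\quad\text{if }s_i\le s^\star,\qquad
\zsl_i=\frac{u_i}\tau\Bigl(s_i-s^\star+\int_{s_i-\tau}^{s^\star}\lambda(t)\,dt\Bigr)\quad\text{if }s_i>s^\star .
\end{equation}

\begin{theorem}[Complexity]\label{th:complexity}
The allocation $\zsl$ can be computed with $\mathcal O(n+|\Gm_\tau|\log|\Gm_\tau|)$ arithmetic operations, comparisons and evaluations of the logarithm.
\end{theorem}

\begin{proof}
If $F_{[n]}<C$, return $u$. Otherwise find $\nu^\star$ in linear time by median selection~\cite{balas}, and assign $u_i$ or $0$ to the items outside $\Gm_\tau$. The function $\lambda$ is a step function, and each item of $\Gm_\tau$ contributes at most one breakpoint inside $(s^\star-\tau,s^\star)$, at $s_i$ or at $s_i-\tau$. Sort these points. One sweep then yields $\lambda$ and its running integral at all of them, and hence~\eqref{eq:explicit}.
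\end{proof}

\section{Theoretical Guarantees}\label{sec:guarantees}
\noindent
Consider first one group $G$ with $0<\wlo\le w_i\le\whi$ and $|v_i-\vrep|\le\varepsilon_v$, where $\vrep>0$. Let $\Delta_G(c)$ be the optimal value of a share $c$ within $G$, minus the value of proportional filling. Put
\[
\kappa\coloneqq\frac{\whi+\wlo}{(\sqrt{\whi}+\sqrt{\wlo})^2}\in\Bigl[\frac12,1\Bigr).
\]

\begin{theorem}[Intra-group loss]\label{th:inner}
For every $c\in[0,F_G]$,
\begin{equation}\label{eq:inner}
\Delta_G(c)\le\kappa\,U_G\Bigl(\vrep\,\frac{\whi-\wlo}{\whi+\wlo}+\varepsilon_v\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $0<c<F_G$. Let $x$ be optimal for the share $c$, and put $P=\sum_{i\in G}x_i>0$ and $Q=U_G-P>0$. Let $v',w'$ be the mean value and cost under the weights $x_i$, and let $v'',w''$ be the means under the weights $u_i-x_i$. Then $c=Pw'$, and
\[
\lambda\coloneqq\frac c{F_G}=\frac{Pw'}{Pw'+Qw''}\ \ge\ \lambda_0\coloneqq\frac{P\wlo}{P\wlo+Q\whi}.
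\]
With $v^\pm\coloneqq\vrep\pm\varepsilon_v$, we obtain
\begin{equation}\label{eq:two-type}
\Delta_G(c)=(1-\lambda)Pv'-\lambda Qv''\le(1-\lambda_0)Pv'-\lambda_0Qv''\le\frac{PQ\,(v^+\whi-v^-\wlo)}{P\wlo+Q\whi}.
\end{equation}
By the Cauchy--Schwarz inequality, $\wlo/Q+\whi/P\ge(\sqrt{\whi}+\sqrt{\wlo})^2/U_G$, with equality when $P/Q=\sqrt{\whi/\wlo}$. Since $v^+\whi-v^-\wlo=\vrep(\whi-\wlo)+\varepsilon_v(\whi+\wlo)$, the bound follows.
\end{proof}

\noindent
The right side of~\eqref{eq:inner} is $\kappa$ times~\eqref{eq:old}, and $\kappa\to\frac12$ as $\whi/\wlo\to1$. This is consistent with the tightness examples of~\cite{source}, in which $\whi/\wlo\to\infty$. Call an intra-group rule \emph{blind} if it follows a continuous, coordinatewise non-decreasing path from $0$ to $u$ until the share is spent. The path may depend on $u$, $c$, $\vrep$, $\varepsilon_v$ and $w^\pm$, but not on the individual values and costs. Water-filling and proportional filling are both blind.

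\begin{theorem}[Tightness]\label{th:tight}
Fix $0<\wlo\le\whi$ and $0\le\varepsilon_v<\vrep$. For every blind rule there are a group of $N$ items with unit ceilings and a share on which the rule loses at least the right side of~\eqref{eq:inner} minus $\mathcal O(N^{2/3})$.
\end{theorem}

\begin{proof}
Let $N$ be large and $P=\lfloor N\sqrt{\whi}/(\sqrt{\whi}+\sqrt{\wlo})\rfloor$. Give the items of a uniformly random $P$-element set $S$ the data $(v^+,\wlo)$, give the others $(v^-,\whi)$, and take $c=P\wlo$. The demand $F_G$, the total value $V\coloneqq\sum_iv_i$ and the path do not depend on $S$. The fraction $\lambda=c/F_G$ is bounded away from $1$, so the path contains a point $x$ with $\sum_ix_i=(\lambda+N^{-1/3})N$.

The indicators of the events $i\in S$ are negatively correlated, so $\sum_{i\in S}x_i$ has variance at most $N$. Choose $S$ for which this sum is within $\sqrt N$ of its mean. Then
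\[
w\cdot x=c+N^{-1/3}F_G+\mathcal O(\sqrt N)>c,\qquad v\cdot x=\lambda V+\mathcal O(N^{2/3}).
\]
The rule stops before it reaches $x$, whereas funding $S$ earns $Pv^+$. It therefore loses at least $Pv^+-\lambda V-\mathcal O(N^{2/3})$. Finally, $Pv^+-\lambda V$ is the last expression in~\eqref{eq:two-type} with $Q=N-P$, which is within $\mathcal O(1)$ of the right side of~\eqref{eq:inner}.
\end{proof}

\noindent
Each $\Gc_\theta$ is order-compatible by construction. This lets us localise the loss on every instance.

\begin{theorem}[Boundary localisation]\label{th:local}
Let $F_{[n]}\ge C$.
\begin{enumerate}
\item[(a)] If $\Gc$ is order-compatible with boundary group $G$, then $E(z^{\Gc})$ is at most the right side of~\eqref{eq:inner}.
\item[(b)] Let $\wmin,\tau>0$. The sliding allocation is $\tau$-localised, and $E(\zsl)$ is at most the right side of~\eqref{eq:inner} for every set $G\supseteq\Gm_\tau$. Moreover,
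\begin{equation}\label{eq:loss}
E(\zsl)\le\min\Bigl\{\frac{e^\tau-1}4\sum_{i\in\Gm_\tau}v_iu_i,\ \ \frac\tau2\,V^\star\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As in~\cite{source}, run the greedy rule and break ties in favour of earlier groups. The resulting optimum agrees with $z^{\Gc}$ outside $G$, so the loss equals $\Delta_G(c)$ for the remaining share $c$.

(b) Each $z^{\Gc_\theta}$ spends $C$ and agrees with $z^\star$ outside its boundary group, which lies in $\Gm_\tau$. On instances with $F_{[n]}<C$ it equals $u$. The first two claims follow from this and from (a) by averaging over $\theta$.

Let $i\in\Gm_\tau$ and $d=|s_i-s^\star|$. Item $i$ belongs to the boundary group for a fraction $1-d/\tau$ of the shifts, so $|z^\star_i-\zsl_i|\le u_i(1-d/\tau)$. By convexity, $|v_i-\nu^\star w_i|\le v_i(e^d-1)\le v_i(e^\tau-1)d/\tau$. The product of these bounds is at most $v_iu_i(e^\tau-1)/4$, and~\eqref{eq:identity} gives the first bound in~\eqref{eq:loss}.

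For the second, round each ratio down to $\rho^\theta_i\coloneqq\exp(\theta+\tau\lfloor(s_i-\theta)/\tau\rfloor)$. By Lemma~\ref{lem:identity}, $z^{\Gc_\theta}$ is optimal for the values $\rho_i^\theta w_i\le v_i$. Hence $v\cdot z^{\Gc_\theta}\ge\sum_i\rho^\theta_iw_iz^\star_i$. The mean of $\rho^\theta_i$ over $\theta$ is $\rho_i(1-e^{-\tau})/\tau\ge\rho_i(1-\tau/2)$, so $v\cdot\zsl\ge(1-\tau/2)V^\star$.
\end{proof}

\noindent
We turn to stability. Put $H_m\coloneqq h_1+\dots+h_m$. Ordering the coordinates by decreasing $|a_i|$ and summing by parts shows that, for $b\in\R^n_{\ge0}$ and $a\in\R^n$,
\begin{equation}\label{eq:abel}
\sum_{i\in S}b_i\le H_{|S|}\ \text{ for all }S\subseteq[n]\quad\Longrightarrow\quad\sum_ib_i|a_i|\le\|a\|_h .
\end{equation}
A change of costs alters both the demands and the scores. We bound the two effects separately.

\begin{lemma}[Fixed groups]\label{lem:fixed}
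Let $\wmin>0$. For every ordered partition $\Gc$ and all $w,w'\in[\wmin,\infty)^n$,
\[
\|z^{\Gc}(w)-z^{\Gc}(w')\|_1\le\frac{\|w-w'\|_h}{\wmin}.
\]
\end{lemma}

\begin{proof}
Move the costs from $w$ to $w'$ with constant velocity $a=w'-w$. By~\eqref{eq:prop}, $z=z^{\Gc}$ is continuous along this segment. The segment splits into finitely many intervals, on each of which either $z=u$, or the boundary group $G$ is fixed and only its filling fraction $\lambda$ varies. In the second case, differentiating $w\cdot z=C$ gives $F_G\dot\lambda=-a\cdot z$. Therefore
\[
\|\dot z\|_1=U_G|\dot\lambda|\le\frac1{\wmin}\sum_iz_i|a_i| .
\]
Any $m$ coordinates of $z$ sum to at most $\min\{m,k\}=mh_m\le H_m$. Apply~\eqref{eq:abel} and integrate.
\end{proof}

\noindent
Let $Z(s,w)$ denote the average~\eqref{eq:sliding} when the groups are formed from an arbitrary score vector $s\in\R^n$ and filled using the costs $w$.

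\begin{lemma}[Moving scores]\label{lem:scores}
Let $\wmin,\tau>0$. For all $s,s'\in\R^n$ and $w\in[\wmin,\infty)^n$,
\[
\|Z(s,w)-Z(s',w)\|_1\le\frac4{\tau\wmin}\,\bigl\|\bigl(w_i(s_i-s'_i)\bigr)_i\bigr\|_h .
\]
\end{lemma}

\begin{proof}
We use the following inequality twice:
\begin{equation}\label{eq:clip}
\clip\Bigl(\frac{x-a}b\Bigr)\le\clip\Bigl(\frac x{a+b}\Bigr)\qquad(x\in\R,\ a\ge0,\ b>0).
\end{equation}
For $x\ge a+b$ both sides equal $1$. For $x<a+b$ it holds already before clipping.

Call $s$ \emph{generic} if the points $s_i$ are distinct modulo $\tau$. These points then cut the circle $\R/\tau\mathbb Z$ into arcs on which $\Gc_\theta$ is constant. A small change of $s$ alters the lengths of the arcs and leaves their partitions unchanged. Thus $Z$ is affine near $s$, and
\[
\frac{\partial Z}{\partial s_j}=\frac{z^+-z^-}\tau ,
\]
where $z^+$ and $z^-$ are the allocations for $\theta$ just below and just above $s_j$ modulo $\tau$. Put
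\[
P=\{i:s_i>s_j+\tau\},\qquad A=\{i:s_j<s_i<s_j+\tau\},\qquad B=\{i:s_j-\tau<s_i<s_j\}.
\]
In $z^+$ the items of $P$ are followed by the groups $A\cup\{j\}$ and $B$. In $z^-$ they are followed by $A$ and $B\cup\{j\}$. Empty groups are omitted, and all other groups are the same.

We claim that $z^-_i\ge z^+_i$ for every $i\ne j$. For $i\in A$, the numerator in~\eqref{eq:prop} is unchanged and the denominator decreases. For $i\in B$, apply~\eqref{eq:clip} with $x=C-F_P-F_A$, $a=w_ju_j$ and $b=F_B$. The other items are unaffected. Since $z^+$ and $z^-$ spend the same amount, the items other than $j$ together gain at most $w_jz^+_j$ in spending, and item $j$ loses at most $z_j^+$ in quantity. Hence
\begin{equation}\label{eq:jump}
\|z^+-z^-\|_1\le\Bigl(1+\frac{w_j}{\wmin}\Bigr)z^+_j\le\frac{2w_j}{\wmin}\,z^+_j .
\end{equation}

Let $\varphi(t)\coloneqq\min\{1,k/t\}$, and let $r_j\coloneqq\sum_{i:s_i\ge s_j}u_i\le n$ be the capacity ranked at or above $j$. By~\eqref{eq:clip},
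\[
z^+_j=u_j\clip\Bigl(\frac{C-F_P}{F_{A\cup\{j\}}}\Bigr)\le u_j\clip\Bigl(\frac C{F_{P\cup A\cup\{j\}}}\Bigr)\le u_j\varphi(r_j)\eqqcolon b_j .
\]
List any set $S$ of $m$ items by decreasing score. Then $r_j$ is at least the cumulative capacity of the list up to and including $j$. As $\varphi$ is non-increasing and $U_S\le mh_1$,
\[
\sum_{j\in S}b_j\le\int_0^{mh_1}\varphi(t)\,dt\le h_1+\sum_{l=1}^{m-1}h_1\varphi(lh_1)=h_1+H_{m-1}\le2H_m .
\]
By~\eqref{eq:jump} and~\eqref{eq:abel}, the derivative of $Z$ at a generic point in a direction $d$ has $\ell_1$-norm at most
\[
\frac2{\tau\wmin}\sum_jb_jw_j|d_j|\le\frac4{\tau\wmin}\|(w_jd_j)_j\|_h .
\]

The map $Z(\cdot,w)$ is continuous everywhere by dominated convergence, because at any $s$ the partition $\Gc_\theta$ is locally constant in $s$ for all but finitely many $\theta$. A segment with generic endpoints contains only finitely many non-generic points. Integration along it proves the lemma for generic $s,s'$, and continuity gives the general case.
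\end{proof}

\begin{theorem}[Global stability]\label{th:stability}
Let $\wmin,\tau>0$. For all $v$, $u$ and all $w,w'\in[\wmin,\infty)^n$,
\begin{equation}\label{eq:stability}
\|\zsl(w)-\zsl(w')\|_1\le\frac{1+4/\tau}{\wmin}\,\|w-w'\|_h .
\end{equation}
\end{theorem}

\begin{proof}
Divide the segment from $w$ to $w'$ into $N$ equal steps. In a step from $x$ to $x'$, first change the scores from $\ln(v_i/x_i)$ to $\ln(v_i/x'_i)$ with the costs $x$ fixed, and then change the costs with the scores fixed. Uniformly over the steps, $x_i|\ln(x'_i/x_i)|=|w_i-w'_i|/N+\mathcal O(N^{-2})$. Lemma~\ref{lem:scores} bounds the first change, and Lemma~\ref{lem:fixed}, averaged over $\theta$, bounds the second. The step therefore contributes at most $(1+4/\tau)\|w-w'\|_h/(N\wmin)+\mathcal O(N^{-2})$. Sum over the steps and let $N\to\infty$.
\end{proof}

\noindent
Lemma~\ref{lem:scores} also covers changes of the values, since these affect only the scores. The next theorem removes the dependence on $\wmin$. Its rule need not be localised and may leave part of the budget unspent.

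\begin{theorem}[Stability without a cost floor]\label{th:priced}
Let $0<\varepsilon\le\frac12$ and $\alpha=\varepsilon/2$. The priced allocation is feasible and $\varepsilon$-accurate, and for all $w,w'\in(0,\infty)^n$,
\[
\|\zpr(w)-\zpr(w')\|_1\le\frac{5n}{\varepsilon C}\,\|w-w'\|_1 .
\]
\end{theorem}

\begin{proof}
The function $g$ is convex and continuously differentiable. It satisfies $g(\nu)\ge\nu C$, with equality for large $\nu$. Differentiating its definition gives
\begin{equation}\label{eq:gprime}
g'(\nu)\le C-w\cdot y(\nu),\qquad g(\nu)-\nu g'(\nu)=v\cdot y(\nu).
\end{equation}
Let $\Ex$ denote the mean over $\nu$ with density $\psi$. Since $g'\psi=-T\psi'$, integration by parts gives
\begin{equation}\label{eq:parts}
\Ex\,g'=T\psi(0)\ge0,\qquad\Ex[\nu g']=T .
\end{equation}
By~\eqref{eq:gprime} and~\eqref{eq:parts}, $w\cdot\zpr\le C$ and $v\cdot\zpr=\Ex\,g-T\ge(1-\alpha)\mu$. Let $x$ be an optimal allocation divided by $1+\alpha$. Then $\sum_i(w_i+\sigma)x_i\le C$, so for every $\nu\ge0$,
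\[
g(\nu)\ge\nu C+\sum_ix_i\bigl(v_i-\nu(w_i+\sigma)\bigr)\ge\frac{V^\star}{1+\alpha}.
\]
Thus $v\cdot\zpr\ge\frac{1-\alpha}{1+\alpha}V^\star\ge(1-\varepsilon)V^\star$.

For stability, put $R\coloneqq(g-\mu)/T\ge0$, so that $\psi$ is proportional to $e^{-R}$. If $\nu_0\ge0$ minimises $g$, convexity gives $g(\nu)-\mu\le(\nu-\nu_0)g'(\nu)$. By~\eqref{eq:parts},
\begin{equation}\label{eq:moments}
\Ex\,R\le1,\qquad\Ex\,\nu\le\frac{\Ex\,g}C\le\frac{\mu+T}C .
\end{equation}
Now vary one cost $w_j$, and write $\partial$ for the derivative in $w_j$. We have $\partial g=-\nu y_j$, so $|\partial\ln g(\nu)|\le1/C$ for every $\nu$. Hence $\ln\mu$ is $(1/C)$-Lipschitz in $w_j$. At each $w_j$ where it is differentiable,
\[
\partial R=D-\frac{\partial\ln\mu}\alpha,\qquad\text{where }D\coloneqq-\frac{\nu y_j}T-R\,\partial\ln\mu .
\]
The term $\partial\ln\mu/\alpha$ does not depend on $\nu$. By~\eqref{eq:moments}, $\Ex|D|\le(1/\alpha+2)/C$.

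Locally in $w_j$, the function $R(\nu)$ is Lipschitz with constant $\mathcal O(1+\nu)$, and $e^{-R(\nu)}$ decays exponentially in $\nu$ at a uniform rate. Also, $y_j(\nu)=u_j\clip((v_j/\nu-w_j)/\sigma)$ is $(1/\sigma)$-Lipschitz in $w_j$, and the other $y_i$ do not depend on $w_j$. So $\zpr$ is locally Lipschitz in $w_j$, and for almost every $w_j$ we may differentiate under the integral:
\[
\partial\zpr_i=\Ex[\partial y_i]-\Ex\bigl[(y_i-\zpr_i)D\bigr].
\]
Since $|y_i-\zpr_i|\le1$,
\[
\|\partial\zpr\|_1\le\frac1\sigma+n\,\Ex|D|\le\Bigl(\frac4\varepsilon+2\Bigr)\frac nC\le\frac{5n}{\varepsilon C}.
\]
Integrate, changing the costs one at a time.
\end{proof}

\noindent
It remains to show that no rule does better. For each norm we build one instance, a staircase of costs whose steps are adapted to the norm, and compare it with two of its permutations.

\begin{theorem}[Lower bound in every symmetric norm]\label{th:lower}
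Let $n\ge2$, $\wmin\ge0$ and $0<\varepsilon\le\frac12$, and let $X$ be a symmetric norm. Every $\varepsilon$-accurate rule has $X$-modulus at least $2^{-13}\|h\|_{X^*}/(\varepsilon\wbar)$. This holds even if the rule is restricted to instances with $v_i=u_i=1$ for all $i$ and $V^\star=k/4$.
\end{theorem}

\begin{proof}
Let $M<\infty$ be the modulus on these instances. Replace $z(w)$ by the mean of $\pi^{-1}z(\pi w)$ over all permutations $\pi$. This preserves feasibility and accuracy and does not increase the modulus. We may therefore assume that $z(\pi w)=\pi z(w)$.

\emph{The blocks.} Choose $a_1\ge\dots\ge a_n\ge0$ with $\|a\|_X=1$ and $h\cdot a=\|h\|_{X^*}$. Let $m=\lceil k/4\rceil$. As $k\le n$ and $n\ge2$, we have $2m\le n$. Put $L=\lfloor\log_2(n/m)\rfloor\ge1$ and $N_l=2^lm$, and split $[n]$ into the integer intervals
\[
B_0=(0,N_0],\qquad B_l=(N_{l-1},N_l]\quad(1\le l<L),\qquad B_L=(N_{L-1},n].
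\]
The sizes $|B_l|$ are non-decreasing, $N_l\le2|B_l|$ for $l<L$, and $N_{L-1}\le|B_L|\le3N_{L-1}$. Let $\beta_l$ be the mean of $a$ over $B_l$, and put $A=\sum_{l<L}\beta_l>0$. The vector $\bar a$ that equals $\beta_l$ on $B_l$ is an average of permutations of $a$, so $\|\bar a\|_X\le1$.

Since $mh_1\le k$, the block $B_0$ contributes at most $k\beta_0$ to $h\cdot a$. For $l\ge1$ we have $h_j\le k/N_{l-1}$ on $B_l$. So $B_l$ contributes at most $k\beta_l$ if $l<L$, and $B_L$ contributes at most $3k\beta_L\le3k\beta_{L-1}$. Hence
\begin{equation}\label{eq:A}
\|h\|_{X^*}\le4kA .
\end{equation}

\emph{The instance.} Put $W=4\wbar$ and $t=8\varepsilon/A$. Give each item of $B_l$ the cost $W(1+t\sum_{r<l}\beta_r)$. The costs rise from $W$ on $B_0$ to $W(1+8\varepsilon)$ on $B_L$. As $C/W=k/4\le m$, we have $V^\star=k/4$. By symmetry, the rule gives a common amount $x_l$ to all items of $B_l$. Put $Y=\sum_{l\le L}|B_l|x_l$ and $Y_L=|B_L|x_L$. Accuracy gives $Y\ge(1-\varepsilon)k/4$, and feasibility gives $Y+8\varepsilon Y_L\le k/4$. Thus $Y\ge k/8$ and $Y_L\le k/32$, so
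\begin{equation}\label{eq:Y}
Y-2Y_L\ge\frac k{16}.
\end{equation}

\emph{The permutations.} Fix a parity. For every $l<L$ of that parity, exchange the items of $B_l$ with $|B_l|$ items of $B_{l+1}$. These exchanges are disjoint and define a permutation $\pi$. The vector $\pi w-w$ is a sum of two vectors, each obtained from $Wt\bar a$ by setting some coordinates to zero, permuting, and changing signs. None of these operations increases a symmetric norm, so $\|\pi w-w\|_X\le2Wt$. On the other hand, $\|z(\pi w)-z(w)\|_1$ is the sum of $2|B_l|\,|x_l-x_{l+1}|$ over the chosen $l$. Adding the inequalities for the two parities gives
\[
\sum_{l<L}|B_l|\,|x_l-x_{l+1}|\le2MWt .
\]
Summation by parts now yields
\[
Y-Y_L=\sum_{l<L}N_l(x_l-x_{l+1})+N_{L-1}x_L\le4MWt+Y_L .
\]
Together with~\eqref{eq:Y} and~\eqref{eq:A}, this gives
\[
M\ge\frac k{64Wt}=\frac{kA}{2^{11}\varepsilon\wbar}\ge\frac{\|h\|_{X^*}}{2^{13}\varepsilon\wbar}.\qedhere
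\]
\end{proof}

\begin{theorem}[Optimal trade-off]\label{th:main}
Let $n\ge3$ and $C>0$, let $h$ be as in~\eqref{eq:h}, and let $X$ be a symmetric norm on $\R^n$.
\begin{enumerate}
\item[(a)] If $\wmin>0$ and $0<\tau\le\frac14$, the infimum $M^{\mathrm{loc}}_X(\tau)$ of the $X$-modulus over all $\tau$-localised rules satisfies
\[
2^{-15}\,\frac{\|h\|_{X^*}}{\tau\,\wmin}\ \le\ M^{\mathrm{loc}}_X(\tau)\ \le\ 5\,\frac{\|h\|_{X^*}}{\tau\,\wmin}.
\]
\item[(b)] If $\wmin\ge0$ and $0<\varepsilon\le\frac12$, the infimum $M^{\mathrm{acc}}_X(\varepsilon)$ of the $X$-modulus over all $\varepsilon$-accurate rules satisfies
\[
2^{-13}\,\frac{\|h\|_{X^*}}{\varepsilon\max\{\wmin,C/n\}}\ \le\ M^{\mathrm{acc}}_X(\varepsilon)\ \le\ 5\,\frac{\|h\|_{X^*}}{\varepsilon\max\{\wmin,C/n\}}.
\]
\end{enumerate}
In each part one rule meets the upper bound for all $X$ simultaneously. It is the sliding allocation, except in (b) with $C>n\wmin$, where it is the priced allocation.
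\end{theorem}

\begin{proof}
(b) The lower bound is Theorem~\ref{th:lower}. If $C\le n\wmin$, take $\zsl$ with $\tau=2\varepsilon$ and apply~\eqref{eq:loss}, \eqref{eq:stability} and~\eqref{eq:dual}. If $C>n\wmin$, then $k=n$ and $\|\cdot\|_h=\|\cdot\|_1$, so Theorem~\ref{th:priced} and~\eqref{eq:dual} apply.

(a) The upper bound follows from Theorems~\ref{th:local} and~\ref{th:stability} and~\eqref{eq:dual}. For the lower bound, note that a $\tau$-localised rule spends the same amount on $\Gm_\tau$ as $z^\star$ does, and that the ratios in $\Gm_\tau$ differ by a factor of at most $e^{2\tau}$. Its value is therefore at least $e^{-2\tau}V^\star$, and it is $2\tau$-accurate. If $C\le n\wmin$, Theorem~\ref{th:lower} finishes the proof.

Suppose that $C>n\wmin$, and put $C'=(n-1)\wmin$. Give the first $n-1$ items unit values and ceilings. Fix item $n$ with $u_n=1$, $w_n=C-C'\ge\wmin$ and $\rho_n>e^\tau/\wmin$. For all admissible costs of the first $n-1$ items, their demand is at least $C'$, and $\nu^\star$ is their critical ratio for the budget $C'$. In particular $\nu^\star\le1/\wmin$, so item $n$ lies above the band and is fully funded. The rule thus induces a $\tau$-localised rule for $n-1$ items with unit values, unit ceilings and budget $C'$. Let $X'$ be the restriction of $X$ to these coordinates. By Theorem~\ref{th:lower}, the modulus is at least $2^{-14}\|\mathbf 1_{n-1}\|_{(X')^*}/(\tau\wmin)$. Deleting the smallest coordinate of a non-negative unit vector that attains $\|\mathbf 1_n\|_{X^*}$ shows that $\|\mathbf 1_{n-1}\|_{(X')^*}\ge\frac{n-1}n\|\mathbf 1_n\|_{X^*}$. Since $h=\mathbf 1_n$ in this case, the bound follows.
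\end{proof}

\section{Related Work}\label{sec:related}
\noindent
The closest work is~\cite{source}, from which we take the model, the two-stage scheme and the localisation argument in Theorem~\ref{th:local}(a). Proportional division within priority classes is a standard rationing method~\cite{moulin}, and it corresponds to fixed-weight disaggregation in linear programming~\cite{zipkin}. Shifted grids go back to Hochbaum and Maass~\cite{hochbaum}. For unit costs, unit ceilings and $C=1$, the sliding allocation is the piecewise linear soft-max of Epasto, Mahdian, Mirrokni and Zampetakis~\cite{epasto}, applied to the logarithms of the values. For additive error $\delta$, they prove an $\ell_p$-to-$\ell_1$ constant of $\mathcal O(\min\{p,\log n\}/\delta)$, with matching lower bounds for bounded $p$ and for $p=\infty$. Theorem~\ref{th:main} treats every budget and every symmetric norm, with unequal costs and ceilings, and its perturbations change the feasible set. Goldberg, Fanti and Shah~\cite{goldberg} give nearly matching regret bounds for selecting a fixed number of candidates under $\ell_1$ perturbations of their scores. Kumabe and Yoshida~\cite{kylip} initiated the systematic study of Lipschitz continuous graph algorithms. They smooth weights by uniform noise, as we do in Definition~\ref{def:priced}. They also studied the average sensitivity of the $0$--$1$ knapsack problem under item deletion, using the greedy rule with a random budget~\cite{kyknap}. Liu, Velegkas, Yoshida and Zhou~\cite{liu} obtain pointwise Lipschitz bounds for packing programs under changes of the objective, and differentiable knapsack operators are constructed in~\cite{vivier}. The density in Definition~\ref{def:priced} is the exponential mechanism of McSherry and Talwar~\cite{mcsherry} applied to a smoothed dual objective. The estimate $\Ex\,g\le\mu+T$ is a one-dimensional convex version of a bound of Kalai and Vempala~\cite{kalai}.

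\section{Evaluation}\label{sec:evaluation}
\noindent
We evaluate the bounds analytically and report no experiments.

\subsection{Modulus as a function of the norm}

\begin{corollary}[$\ell_p$ perturbations]\label{cor:lp}
Let $n\ge3$, $C\ge\wmin$, $0<\varepsilon\le\frac12$ and $1\le p\le\infty$. With absolute implied constants,
\[
M^{\mathrm{acc}}_{\ell_p}(\varepsilon)=\Theta\Bigl(\frac{k^{1-1/p}\,\min\{p,\ \ln(en/k)\}}{\varepsilon\,\wbar}\Bigr).
\]
\end{corollary}

\begin{proof}
Here $1\le k\le n$. For $p=1$ we have $\|h\|_\infty=1$. For $p>1$, let $q$ be the conjugate exponent and $\Lambda=\min\{p,\ln(en/k)\}$. The sum $\sum_jh_j^q$ is within a factor $2$ of
\[
\int_0^n\min\{1,k/t\}^q\,dt=k\Bigl(1+\int_0^{\ln(n/k)}e^{-(q-1)x}\,dx\Bigr)=\Theta(k\Lambda),
\]
because $1/(q-1)=p-1$. Raise this to the power $1/q=1-1/p$, and use $1\le\Lambda^{1/p}\le e^{1/e}$.
\end{proof}

\subsection{Comparison with the grouped allocation}
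\noindent
Table~\ref{tab:compare} lists the guarantees for $\wmin>0$ and $X=\ell_1$. With a fixed grouping, proportional filling improves the loss bound of~\cite{source} by the factor $\kappa$ and its modulus bound by the factor $K$. It equalises the fractions $z_i/u_i$, so with unequal ceilings it need not satisfy the equal-protection axiom of~\cite{source}.

\begin{table}[ht]
\centering
\caption{Loss and $\ell_1$-modulus}\label{tab:compare}
\begin{tabular}{@{}lllll@{}}
\toprule
Rule & Loss bound & Valid for & Modulus bound & Valid for\\
\midrule
Fixed groups, water-filling~\cite{source} & \eqref{eq:old} & order-compatible groups & $K/\wmin$ & one cost, within margin and slack\\
Fixed groups, proportional & $\kappa\times$\eqref{eq:old} & order-compatible groups & $1/\wmin$ & all cost changes\\
Sliding & \eqref{eq:loss} & all instances & $(1+4/\tau)/\wmin$ & all cost changes\\
Priced ($\varepsilon\le\frac12$) & $\varepsilon V^\star$ & all instances & $5n/(\varepsilon C)$ & all cost changes\\
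\bottomrule
\end{tabular}
\end{table}

If $\tau\le1$, the values are bounded and the band contains at most $K$ items, then~\eqref{eq:loss} gives a loss of $\mathcal O(K\tau)$, or $\mathcal O(K\tau/n)$ per item. The product of this loss and the $\ell_1$-modulus is $\mathcal O(K/\wmin)$, and this order cannot be improved in general. To see this, take $n=K\ge2$ and $C=K\wmin$. Suppose a rule loses at most $E_0\in(0,K/8]$ on all instances with unit values and ceilings. Theorem~\ref{th:lower} with $\varepsilon=4E_0/K$ shows that its $\ell_1$-modulus $M$ satisfies $E_0M\ge2^{-15}K/\wmin$.

\section{Summary}\label{sec:summary}
\noindent
For costs bounded below by $\wmin>0$, the sliding allocation confines its loss to a band around the critical ratio and is Lipschitz over all cost vectors. It needs no order-compatibility, separation margin, budget slack or bound on the group size. For $n\ge3$ and $\tau\le\frac14$, its worst-case modulus is within an absolute constant of the best among $\tau$-localised rules, in every symmetric norm. If $C\le n\wmin$, the same holds among all $(\tau/2)$-accurate rules. If $C>n\wmin$, requiring localisation in the sense of Definition~\ref{def:local} raises the best modulus by a factor of order $C/(n\wmin)$, and the priced allocation attains the smaller order. We have not optimised the constants in Theorem~\ref{th:main}.

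\begin{thebibliography}{99}
\bibitem{dantzig} G.~B. Dantzig, ``Discrete-variable extremum problems,'' \emph{Operations Research}, vol.~5, 1957.
\bibitem{source} A.~Chakraborty, ``A group-based resource allocation model for the fractional knapsack problem,'' arXiv:2609.06470, 2026.
\bibitem{balas} E.~Balas and E.~Zemel, ``An algorithm for large zero-one knapsack problems,'' \emph{Operations Research}, vol.~28, 1980.
\bibitem{moulin} H.~Moulin, ``Priority rules and other asymmetric rationing methods,'' \emph{Econometrica}, vol.~68, 2000.
\bibitem{zipkin} P.~H. Zipkin, ``Bounds on the effect of aggregating variables in linear programs,'' \emph{Operations Research}, vol.~28, 1980.
\bibitem{hochbaum} D.~S. Hochbaum and W.~Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{Journal of the ACM}, vol.~32, 1985.
\bibitem{epasto} A.~Epasto, M.~Mahdian, V.~Mirrokni and M.~Zampetakis, ``Optimal approximation--smoothness tradeoffs for soft-max functions,'' in \emph{NeurIPS}, 2020. arXiv:2010.11450.
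\bibitem{goldberg} A.~Goldberg, G.~Fanti and N.~B. Shah, ``Smooth partial lotteries for stable randomized selection,'' arXiv:2605.20069, 2026.
\bibitem{kylip} S.~Kumabe and Y.~Yoshida, ``Lipschitz continuous algorithms for graph problems,'' in \emph{FOCS}, 2023. arXiv:2211.04674.
\bibitem{kyknap} S.~Kumabe and Y.~Yoshida, ``Average sensitivity of the knapsack problem,'' in \emph{ESA}, 2022. arXiv:2405.13343.
\bibitem{liu} Q.~C. Liu, G.~Velegkas, Y.~Yoshida and F.~Zhou, ``Pointwise Lipschitz continuous graph algorithms,'' arXiv:2405.08938, 2024.
\bibitem{vivier} G.~Vivier-Ardisson, M.~E. Sander, A.~Parmentier and M.~Blondel, ``Differentiable knapsack and top-$k$ operators via dynamic programming,'' arXiv:2601.21775, 2026.
\bibitem{mcsherry} F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{FOCS}, 2007.
\bibitem{kalai} A.~T. Kalai and S.~Vempala, ``Simulated annealing for convex optimization,'' \emph{Mathematics of Operations Research}, vol.~31, 2006.
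\end{thebibliography}

\end{document}
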